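\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Thompson Sampling for Online Learning\\with a Drifting Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Thompson sampling is known to have $O(\sqrt T)$ regret on every
sequence in full-information online linear optimization, when its model has
a mean that is constant in time. This note asks whether it remains a
no-regret algorithm when the prior lets the mean drift. We find a threshold
at the roughness of Brownian motion. If the mean is modelled as a Mat\'ern
process of smoothness $\nu$ over the horizon, the worst-case regret is
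$\Theta(T^{(\nu+1)/(2\nu+1)})$ for $\nu\le 1/2$ and $\Theta(T)$ for
$\nu>1/2$. For any stationary Gaussian prior with summable covariances, we
show that a small regret per round requires the prediction variance to be
at most about twice the smoothing variance. As a result, no fixed
short-range prior has a better long-run rate than the Ornstein--Uhlenbeck
process.
\end{abstract}

\section{Setup}
We work in the online linear problem of Kalai and Vempala \cite{KV}. In
round $t$ the learner picks $d_t$ from a compact set
$\mathcal D\subset\mathbb R^n$, is shown a state $s_t$ from a bounded set
$\mathcal S\subset\mathbb R^n$, and earns $\ip{d_t}{s_t}$. To exclude
trivial problems, we assume that $\mathcal S$ contains a segment
$\{xs^\circ:|x|\le1\}$ such that $\ip{d}{s^\circ}$ is not constant on
$\mathcal D$.

Put $S_t=s_1+\dots+s_t$ and $h(x)=\max_{d\in\mathcal D}\ip dx$. Let $M(x)$
be a maximizer, and let $Z\sim\mathcal N(0,I_n)$. The worst-case regret and
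its long-run value per round are
\[
\Reg(T)=\sup_{s_1,\dots,s_T\in\mathcal S}
\Big\{h(S_T)-\sum_{t=1}^T\E\ip{d_t}{s_t}\Big\},
\qquad \rho=\limsup_{T\to\infty}\frac{\Reg(T)}T .
\]

Gopalan \cite{G} obtained $O(\sqrt T)$ regret for a Thompson sampler that
treats the states as noisy readings of one fixed Gaussian vector. A Bayesian
who doubts that the states are identically distributed would let this
vector move. Algorithm \ref{alg} does so. Its parameters are a variance
$v>0$ and a covariance sequence $(\gamma_j)_{j\in\mathbb Z}$ with
$\gamma_0>0$ and $\sum_j|\gamma_j|<\infty$.

\begin{algorithm}[htbp]
\caption{TSD($\gamma,v$)}\label{alg}
{\bf for} $t=1,2,3,\ldots$
\begin{enumerate}
\item Model $(\mu_k)$ as a centred Gaussian sequence with
$\E[\mu_k\mu_l^\top]=\gamma_{k-l}I_n$, and the states as conditionally
independent with $s_k\sim\mathcal N(\mu_k,vI_n)$. Sample $\theta_t$ from
the posterior of $\mu_t$ given $s_1,\dots,s_{t-1}$.
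\item Choose $d_t=M(\theta_t)$.
\end{enumerate}
{\bf end for}
\end{algorithm}

Gaussian conditioning gives
$\theta_t\sim\mathcal N\big(\sum_{j=1}^{t-1}w_{t,j}s_{t-j},\,\sigma_t^2I_n\big)$
with deterministic $w_{t,j}$ and $\sigma_t$. Their limits are described by
classical prediction theory \cite{P}. Write $\oint$ for the average over
$\omega\in[-\pi,\pi]$, with power series evaluated at $z=e^{i\omega}$, and
define
\begin{gather*}
g(\omega)=\frac1v\sum_j\gamma_je^{ij\omega}\ge0,\qquad
\ell=\log(1+g)=\sum_j\ell_je^{ij\omega},\qquad
H=\oint\ell,\qquad J=\oint\frac g{1+g},\\
W_t(z)=\sum_{j=1}^{t-1}w_{t,j}z^j,\qquad
W(z)=\sum_{j\ge1}w_jz^j=1-\exp\Big(-\sum_{j\ge1}\ell_jz^j\Big),\qquad
m=W(1)<1.
\end{gather*}
The $w_j$ are absolutely summable, and they are the weights of the
posterior mean given the infinite past. By Baxter's theorem \cite{B},
$W_t\to W$ uniformly on the unit circle.

Let $\sigma^2$ be the variance of a coordinate of $\mu_0$ given
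$(s_k)_{k<0}$, and $\bar\sigma^2$ its variance given $(s_k)_{k\ne0}$. We
call these the \emph{prediction} and \emph{smoothing} variances. Then
$\sigma_t\downarrow\sigma$, and the formulas of Szeg\H{o} and Kolmogorov
state that
\begin{equation}\label{eq:pred}
|1-W(e^{i\omega})|^2=\frac{e^H}{1+g(\omega)},\qquad
\sigma^2=v(e^H-1),\qquad \bar\sigma^2=\frac{vJ}{1-J}.
\end{equation}

So TSD follows a perturbed leader as in \cite{KV,G}, but the leader is
computed from a Wiener filter of the states instead of their sum. Earlier
worst-case bounds for Thompson sampling concern a parameter that is constant
in time \cite{G,LKM}, or priors that are independent across rounds
\cite{TN}. Drifting parameters have been analysed on average under the
prior \cite{MR}. Among rules that forget, sliding windows are known to incur
constant regret per round \cite{Za,SV}, and learning dynamics with linear
payoff filters have been compared by control-theoretic methods \cite{AS}.
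To our knowledge, the worst-case regret of Algorithm \ref{alg} has not been
studied.

Below, $c$ and $C$ are positive constants that may change from line to
line. In Theorem \ref{thm:ratio} they depend only on $\mathcal D$ and
$\mathcal S$.

\section{Smooth priors}
\begin{thm}\label{thm:ratio}
For every $\gamma$ and $v$ such that $\sigma^2>2\bar\sigma^2$, the
algorithm TSD($\gamma,v$) satisfies
\[ \rho\ \ge\ c\,\Big(\frac12-\frac{\bar\sigma^2}{\sigma^2}\Big)^9 . \]
\end{thm}

{\bf Note:} Multiplying $\gamma$ and $v$ by a common factor rescales the
sampling noise and leaves this bound unchanged, so inflating the posterior
does not help. The threshold $1/2$ is sharp (see Section \ref{sec:mat}). We
have not optimized the exponent $9$.

\begin{proof}
We use states $s_t=x_ts^\circ$ with $|x_t|\le1$. Let $d_-$ and $d_+$
minimize and maximize $\ip d{s^\circ}$, and put
\[
\Delta=\ip{d_+-d_-}{s^\circ},\qquad
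F(y)=\Delta^{-1}\E\ip{M(ys^\circ+Z)-d_-}{s^\circ}\in[0,1].
\]
The function $F$ is nondecreasing. Comparing $M(ys^\circ+Z)$ with $d_\pm$
gives $|F(y)-\one\{y>0\}|\le C/|y|$. Since translates of a Gaussian law are
equivalent, it follows that $F>0$ everywhere. The regret against $d_-$
shows that
\begin{equation}\label{eq:scalar}
\Reg(T)\ge-\Delta\sum_{t=1}^Tx_tF(y_t/\sigma_t),\qquad
y_t=\sum_{j<t}w_{t,j}x_{t-j}.
\end{equation}
Take the constant sequence $x_t=-\min\{1,\sigma/m\}$ if $m>0$, and
$x_t=-1$ otherwise. Eventually $y_t/\sigma_t\ge-2$, so
\begin{equation}\label{eq:const}
\rho\ge c\min\{1,\sigma/m\}\ \text{ if }m>0,\qquad
\rho\ge c\ \text{ if }m\le0 .
\end{equation}
In particular $\rho\ge c\min\{1,\sigma\}$. So far we have not used the
hypothesis of the theorem.

Next we find a frequency at which the filter can be exploited. Put
$\epsilon=1/2-\bar\sigma^2/\sigma^2$ and $N=\oint|W|^2$. Parseval's
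identity and \eqref{eq:pred} give $1+N=e^H(1-J)$, whence
\[
N=\frac{\sigma^2-\bar\sigma^2}{v+\bar\sigma^2},\qquad
J=\frac{\bar\sigma^2}{v+\bar\sigma^2}.
\]
Thus $J\le(1-2\epsilon)N$ and
$N\ge\sigma^2/(2v+\sigma^2)\ge\min\{H,1\}/3$.

Kolmogorov's weak-type inequality \cite{Ka} says that
$|\sum_{j\ge1}\ell_je^{ij\omega}|$ exceeds $x$ on a set of measure at most
$Cx^{-1}\oint|\ell|=CH/x$. Since $|1-e^{-z}|\le2|z|$ for $|z|\le1$, the
set $\{|W|>x\}$ has measure at most $C\min\{H,1\}/x\le CN/x$ for
$0<x\le1$. Integrating against $2x\,dx$ gives
$\oint|W|^2\one\{|W|<b\}\le CbN$. Fix $b=c\epsilon\le1$ so that this is at
most $\epsilon N/2$, and let
\[
\Omega=\Big\{\omega:\ |W|\ge b,\ \ \frac g{1+g}\le(1-\epsilon)|W|^2\Big\}.
\]
The frequencies that violate the second condition contribute at most
$J/(1-\epsilon)\le(1-\epsilon)N$ to $\oint|W|^2$. Therefore
\begin{equation}\label{eq:Omega}
\oint|W|^2\one_\Omega\ge\epsilon N/2>0 .
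\end{equation}
By \eqref{eq:pred} we have $1-|1-W|^2\le g/(1+g)$. So on $\Omega$,
\[
\re\frac1W=\frac12+\frac{1-|1-W|^2}{2|W|^2}\le1-\frac\epsilon2 .
\]

By \eqref{eq:const} we may assume that $m>0$. Fix any $\omega\in\Omega$
and put $\zeta=m/W(e^{i\omega})$, so that $|\zeta|\le1/b$ and
$\re\zeta\le1-\epsilon/2$. Let $\kappa=1-\epsilon/4$ and
$\psi_t=\omega t+\psi$, where the phase $\psi$ is uniform on $[0,2\pi]$.
The adversary plays a sinusoid minus a constant:
\[
x_t=\frac b2\Big(\re\big(\zeta e^{-i\psi_t}\big)-\kappa\Big)\in[-1,1].
\]
Then
$y_t=\frac b2\big(\re(\zeta W_t(e^{i\omega})e^{-i\psi_t})-\kappa W_t(1)\big)$,
and hence
\[
\Big|\frac{2y_t}{bm}-(\cos\psi_t-\kappa)\Big|\le
\eta_t:=\frac{|W_t(e^{i\omega})-W(e^{i\omega})|}b+\frac{|W_t(1)-m|}m .
\]
The learner therefore favours $d_+$ roughly when $\cos\psi_t>\kappa$. On
this event the state is negative on average, because its sine component
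cancels by symmetry:
\[
-\E\big[x_t\one\{\cos\psi_t>\kappa\}\big]
=\frac b2\,\E\big[(\kappa-\re\zeta\,\cos\psi)\one\{\cos\psi>\kappa\}\big]
\ge\frac{b\epsilon}8\,\mathbb P[\cos\psi>\kappa]\ge c\epsilon^{5/2}.
\]
If $\eta_t\le\delta$, then splitting according to whether
$|\cos\psi_t-\kappa|<2\delta$ gives
\[
\E\big|F(y_t/\sigma_t)-\one\{\cos\psi_t>\kappa\}\big|
\le C\sqrt\delta+\frac{C\sigma_t}{bm\delta}.
\]
Take $\delta=c_1\epsilon^5$. Choosing first $c_1$ and then $c_2$ small
enough, we obtain
\begin{equation}\label{eq:round}
\eta_t\le c_1\epsilon^5\ \text{ and }\ \sigma_t\le c_2\epsilon^9m
\quad\Longrightarrow\quad
-\E\big[x_tF(y_t/\sigma_t)\big]\ge c\epsilon^{5/2}.
\end{equation}
If $\sigma<c_2\epsilon^9m$, both conditions hold for all large $t$, and
averaging \eqref{eq:scalar} over $\psi$ gives $\rho\ge c\epsilon^{5/2}$.
Otherwise \eqref{eq:const} gives $\rho\ge c\epsilon^9$.
\end{proof}

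A drifting posterior never concentrates, so $\rho>0$ for each fixed model.
What one can hope for is that $\rho\to0$ as the drift slows down. From now
on we fix $v$ and a continuous stationary covariance function $K$ on
$\mathbb R$ with $K(0)>0$, and we take
\[ \gamma_j=K(j/L) \]
for a real time scale $L\ge1$. We assume that $K$ is \emph{short-range},
meaning that $|K|$ lies below a decreasing integrable function on
$[0,\infty)$. Constants may now depend on $K$ and $v$, but never on $L$ or
$T$. The function $f(\xi)=v^{-1}\int K(u)e^{i\xi u}du$ is nonnegative and
integrable, and comparing Fourier coefficients shows that
\begin{equation}\label{eq:alias}
g(\omega)=\sum_{k\in\mathbb Z}Lf\big(L(\omega+2\pi k)\big)
\quad\text{for almost every }\omega .
\end{equation}

\begin{thm}\label{thm:barrier}
The following hold for every short-range $K$, as $L\to\infty$.
\begin{enumerate}
\item[(a)] $\limsup L^{1/4}\rho(L)>0$.
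\item[(b)] If $K(0)-K(u)=o(|u|)$ as $u\to0$, then
$\limsup L^\delta\rho(L)=\infty$ for every $\delta>0$.
\item[(c)] If $K(0)-K(u)=O(|u|^\alpha)$ for some $\alpha>1$, then
$\limsup\rho(L)>0$.
\end{enumerate}
\end{thm}

{\bf Note:} Brownian increments correspond to $K(0)-K(u)\asymp|u|$. So by
(b), no prior smoother than Brownian motion has a polynomial rate. Part (c)
covers every mean-square differentiable short-range prior, including the
squared-exponential one.

\begin{proof}
We turn Theorem \ref{thm:ratio} into a differential inequality for
\[
\Phi(L)=\frac1{2\pi}\int_{\mathbb R}\phi_L(\xi)\,d\xi,\qquad
\phi_L=\log(1+Lf).
\]
The idea comes from the relation between filtering and smoothing errors in
continuous time \cite{GSV}. The function $\Phi$ is positive, increasing and
concave, and $\Phi(L)/L\to0$ by dominated convergence. Since $\log(1+x)$
and $x/(1+x)$ are subadditive, \eqref{eq:alias} gives
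\[ H\le\Phi(L)/L,\qquad J\le\Phi'(L). \]
In particular $\sigma\to0$, so $\sigma\le C\rho$ by \eqref{eq:const}.

We claim that the deficit $D(L)=1-LH/\Phi(L)\in[0,1]$ is small on average.
For $x,y\ge0$,
\[ \log(1+x)+\log(1+y)-\log(1+x+y)\le\log(1+x)\log(1+y), \]
because both sides vanish on the axes and their mixed derivatives satisfy
$(1+x+y)^{-2}\le(1+x)^{-1}(1+y)^{-1}$. By induction, for summable
$x_k\ge0$,
\[
\sum_k\log(1+x_k)-\log\Big(1+\sum_kx_k\Big)
\le\sum_{j<k}\log(1+x_j)\log(1+x_k).
\]
Apply this to \eqref{eq:alias} and integrate. For
$L\in[\Lambda,2\Lambda]$ we get
\[
\Phi(L)-LH\le\frac1{2\pi}\sum_{k\ge1}\Psi(2\pi kL),\qquad
\Psi(x)=\int\phi_{2\Lambda}(\xi)\phi_{2\Lambda}(\xi+x)\,d\xi .
\]
The sum of $1/k$ over the positive integers in any interval $[y,2y]$ is at
most $2$. Hence the integral of the right side over
$L\in[\Lambda,2\Lambda]$ is at most $C\int\Psi\le C\Phi(\Lambda)^2$. This
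proves the claim, in the form
\begin{equation}\label{eq:deficit}
\frac1\Lambda\int_\Lambda^{2\Lambda}D(L)\,dL
\le C\,\frac{\Phi(\Lambda)}\Lambda\to0 .
\end{equation}
Let $\sigma_*(\Lambda)$ and $\rho_*(\Lambda)$ be the suprema of $\sigma$
and $\rho$ over $L\in[\Lambda,2\Lambda]$. For large $\Lambda$, some such
$L$ has $D(L)\le1/2$. As $H\le\sigma^2/v$, it follows that
\begin{equation}\label{eq:sandwich}
\Phi(\Lambda)/\Lambda\le C\sigma_*(\Lambda)^2\le C\rho_*(\Lambda)^2 .
\end{equation}

Now $J\le H$, and \eqref{eq:pred} gives
$J/H\ge(1-J)\bar\sigma^2/\sigma^2\ge\bar\sigma^2/\sigma^2-H$. By Theorem
\ref{thm:ratio},
\[
\frac{L\Phi'(L)}{\Phi(L)}\ge(1-D)\frac JH\ge\frac12-C\rho^{1/9}-H-D .
\]
Integrate against $dL/L$, and use \eqref{eq:deficit}, \eqref{eq:sandwich}
and the boundedness of $\rho$. For large $\Lambda$,
\begin{equation}\label{eq:growth}
\log\frac{\Phi(2\Lambda)}{\Phi(\Lambda)}
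\ge\frac{\log2}2-C\rho_*(\Lambda)^{1/9}.
\end{equation}
In the other direction, predicting $\mu_0$ by the average of the last $k$
states shows that
\begin{equation}\label{eq:avg}
\sigma^2\le\frac vk+2\sup_{|u|\le k/L}\big(K(0)-K(u)\big).
\end{equation}

Suppose that $\rho=O(L^{-\delta})$ for some $\delta>0$. If there is no such
$\delta$, then (a) and (b) hold trivially. The errors in \eqref{eq:growth}
are summable over $\Lambda=2^i$, so $\Phi(2^i)\ge c2^{i/2}$. By
\eqref{eq:sandwich}, both $\sigma_*(2^i)$ and $\rho_*(2^i)$ are at least
$c2^{-i/4}$. This proves (a). Under the hypothesis of (b), taking
$k=\lceil B\sqrt L\rceil$ in \eqref{eq:avg} with $B$ arbitrarily large
gives $\sigma=o(L^{-1/4})$. This is a contradiction, which proves (b).

Finally, if $\rho\to0$, then \eqref{eq:growth} and \eqref{eq:sandwich} give
$\sigma_*(2^i)^2\ge2^{-i/2-o(i)}$. Under the hypothesis of (c), taking
$k=\lceil L^{\alpha/(1+\alpha)}\rceil$ in \eqref{eq:avg} gives
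$\sigma^2=O(L^{-\alpha/(1+\alpha)})$. These are incompatible, since
$\alpha/(1+\alpha)>1/2$.
\end{proof}

\section{Rough priors}
We now consider mixtures of Ornstein--Uhlenbeck covariances, that is,
completely monotone $K$. For these, the worst-case regret per round has the
order of the posterior standard deviation.

\begin{thm}\label{thm:rough}
Suppose that $K(u)=\int e^{-a|u|}\,\Pi(da)$ is integrable, where $\Pi$ is a
finite nonzero measure on $(0,\infty)$. Then there is an $L_0$ such that
\[ c\,T\sigma\le\Reg(T)\le C\,T\sigma\qquad\text{for all }T\ge L\ge L_0 . \]
\end{thm}

{\bf Note:} Since $\sigma\to0$, the choice $L=T$ gives $\Reg(T)=o(T)$ for
every such prior. For $K(u)=e^{-|u|}$, inequality \eqref{eq:avg} gives
$\rho=O(L^{-1/4})$, which by Theorem \ref{thm:barrier}(a) no short-range
prior improves.

\begin{proof}
We first show that the sequence $(w_j)_{j\ge1}$ is nonnegative,
nonincreasing and log-convex. Facts of this kind are known in prediction
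theory \cite{I}, and we include a short proof.

Suppose that $\Pi$ consists of $k$ atoms, and put $\lambda(r)=r+1/r$. Then
\[
1+g=1+\sum_{i=1}^k\frac{a_i}{\lambda(r_i)-x},\qquad x=2\cos\omega,
\]
with $a_i>0$ and $1>r_1>\dots>r_k>0$. As a rational function of $x$, this
has one zero between each two consecutive poles and one beyond the last
pole. Write the zeros as $\lambda(r_i')$, where
$r_1>r_1'>r_2>\dots>r_k>r_k'>0$. Then
\[ 1-W(z)=\prod_{i=1}^k\frac{1-r_iz}{1-r_i'z}, \]
since both sides have no zeros in the closed disc, equal $1$ at the origin,
and have proportional moduli on the circle. Partial fractions give
\[
w_j=\sum_iu_i(r_i')^{j-1},\qquad
u_i=-\frac{\prod_l(r_i'-r_l)}{\prod_{l\ne i}(r_i'-r_l')}>0,
\]
where the sign follows from the interlacing. This sequence has the three
properties. For general $\Pi$, the function $g$ is an $L^1$ limit of such
finite mixtures. Then each $\ell_j$ converges, and so does each $w_j$, being
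a polynomial in $\ell_1,\dots,\ell_j$. The three properties pass to the
limit. As $g$ is not constant, we also have
\begin{equation}\label{eq:w1}
0<w_1=\ell_1\le H\le\sigma^2/v .
\end{equation}

Next we bound the tails $\tau_t=\sum_{j\ge t}w_j$. We have
$f(\xi)\ge c/(1+\xi^2)$, so $g(\omega)\ge cL/(1+L^2\omega^2)$ by
\eqref{eq:alias}. Integrating $\ell$ over $|\omega|\le L^{-1/2}$ gives
$\sigma^2\ge cL^{-1/2}$. Since $e^H\le1+K(0)/v$, the same bound on $g$ and
\eqref{eq:pred} give
\[ |1-W(z)|\le C\sqrt L\,\big|1-(1-1/L)z\big| \]
on the unit circle, and hence in the disc by the maximum principle. At
$z=r:=1-1/T$, this reads $1-W(r)\le CL^{-1/2}\le C\sigma^2$. So
$W(r)\ge1/2$ for large $L$, and
\begin{equation}\label{eq:tails}
\sum_{t=1}^T\tau_t=\sum_jw_j\min\{j,T\}
\le2T\sum_jw_j(1-r^j)\le2T\big(1-W(r)\big)\le CT\sigma^2 .
\end{equation}

We now account for the finite past. Fix $t$, let
$A=\sup_{s\in\mathcal S}\|s\|_2$, and let $\hat s_k$, $k\in\mathbb Z$, be
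the model's conditional mean of $s_k$ given $s_1,\dots,s_{t-1}$. This
bounded sequence is the covariance of the states convolved with a sequence
supported on $\{1,\dots,t-1\}$. By \eqref{eq:pred}, the convolution inverse
of that covariance is proportional to the sequence of Fourier coefficients
of $|1-W|^2$. These coefficients sum to $(1-m)^2>0$, and the ones at
$\pm j\ne0$ equal
\[ -w_j+\sum_kw_kw_{k+j}\le-w_j(1-m)\le0 . \]
Hence, for $k\notin\{1,\dots,t-1\}$, the vector $\hat s_k$ is a
nonnegative combination of the other $\hat s_l$ with a fixed total weight
below $1$. It follows that $\|\hat s_k\|_2\le A$ for all $k$.

By the tower rule, the mean of $\theta_t$ is
$\sum_{j\ge1}w_j\hat s_{t-j}$. It is therefore within $A\tau_t$ of
$Y_t=\sum_{j<t}w_js_{t-j}$. Moreover $\sigma_t^2-\sigma^2$ is the
conditional variance of a coordinate of $\sum_{j\ge t}w_js_{t-j}$, so
$0\le\sigma_t-\sigma\le C\tau_t$. Monotonicity of the weights gives
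$\|Y_{t+1}-Y_t\|_2\le2Aw_1$.

For $\sigma'\ge\sigma$, the laws $\mathcal N(y,\sigma^2I_n)$ and
$\mathcal N(y',\sigma'^2I_n)$ differ in total variation by at most
$(\|y-y'\|_2+n(\sigma'-\sigma))/\sigma$. So by \eqref{eq:w1} and
\eqref{eq:tails}, replacing each $\theta_t$ by
\[ X_t=Y_{t+1}+\sigma Z \]
changes the total expected reward by at most
$C\sum_t(\tau_t+w_1)/\sigma\le CT\sigma$. As in \cite{KV,G}, we may use the
same $Z$ in every round.

It remains to bound the regret of the decisions $M(X_t)$. In place of the
be-the-leader lemma of \cite{KV}, we use the convexity argument that
underlies Zames--Falb multipliers \cite{ZF}. Kaluza's theorem \cite{K}
states that if a power series has constant term $1$ and nonnegative
log-convex coefficients, then all non-constant coefficients of its
reciprocal are nonpositive. Thus
\[
\frac{w_1z}{W(z)}=1-\sum_{j\ge1}q_jz^j,\qquad q_j\ge0,\qquad
\sum_jq_j=1-\frac{w_1}m<1 .
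\]
Put $p_t=1-\sum_{j<t}q_j>0$ and $P=\sum_{t=1}^Tp_t$. Inverting the
convolution that defines $Y_{t+1}$ gives
\[ w_1s_t+\sigma p_tZ=X_t-\sum_{j<t}q_jX_{t-j}. \]
Since $\ip{M(X_t)}{X_k}\le h(X_k)$, with equality for $k=t$, and $h$ is
sublinear,
\[
\sum_{t=1}^T\ip{M(X_t)}{w_1s_t+\sigma p_tZ}
\ge\sum_{t=1}^Tp_{T+1-t}\,h(X_t)
\ge h\Big(\sum_{t=1}^Tp_{T+1-t}X_t\Big)
=h(w_1S_T+\sigma PZ).
\]
Take expectations, using Jensen's inequality on the right and
$\ip{M(X_t)}Z\le h(Z)$ on the left. The regret of the decisions $M(X_t)$ is
then at most $\sigma P\,\E h(Z)/w_1$. As $r^{T-1}\ge1/e$,
\[
P\le e\sum_{t\ge1}p_tr^{t-1}=\frac{e\,w_1r}{(1-r)W(r)}\le2eTw_1,
\]
and the upper bound follows.

For the lower bound, the estimate on $\hat s_k$ applied to a constant
sequence shows that $|W_t(1)|\le1$. For large $L$ we have $\sigma\le1$, and
$x_t=-\sigma$ in \eqref{eq:scalar} gives
$\Reg(T)\ge\Delta F(-1)\,T\sigma$.
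\end{proof}

\section{Mat\'ern priors}\label{sec:mat}
The Mat\'ern covariance of smoothness $\nu>0$ has
$f(\xi)\propto(1+\xi^2)^{-\nu-1/2}$. We take $L=T$, so that the prior is
one fixed random function on $[0,1]$, read at the times $t/T$.

\begin{thm}\label{thm:matern}
For the Mat\'ern prior with $L=T$, as $T\to\infty$,
\[
\Reg(T)=\begin{cases}
\Theta\big(T^{(\nu+1)/(2\nu+1)}\big),&0<\nu\le1/2,\\[2pt]
\Theta(T),&\nu>1/2 .
\end{cases}
\]
\end{thm}

{\bf Note:} The exponent falls to $3/4$ as $\nu$ rises to $1/2$, and then
jumps to $1$. The common choices $\nu=3/2$ and $\nu=5/2$ both give linear
regret. For $\nu=1/2$ we have $\rho(L)\to0$, while the proof shows that
$\bar\sigma^2/\sigma^2\to1/2$. So the threshold in Theorem \ref{thm:ratio}
cannot be raised.

\begin{proof}
Put $\beta=2\nu+1$ and substitute $\omega=T^{1/\beta-1}x$ in
\eqref{eq:alias}. The terms with $k\ne0$ total $O(T^{1-\beta})$. Hence $g$
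converges pointwise to $a|x|^{-\beta}$ for some $a>0$, and it is at most
$C|x|^{-\beta}$ for $|\omega|\le\pi$. By dominated convergence,
\[
T^{1-1/\beta}H\to\frac1{2\pi}\int\log\big(1+a|x|^{-\beta}\big)\,dx,\qquad
T^{1-1/\beta}J\to\frac1{2\pi}\int\frac a{a+|x|^\beta}\,dx .
\]
Integration by parts shows that the first limit is $\beta$ times the
second. So by \eqref{eq:pred},
\[
\sigma\asymp T^{-\nu/(2\nu+1)},\qquad
\frac{\bar\sigma^2}{\sigma^2}\to\frac1{2\nu+1}.
\]

For $\nu=1/2$ we have $K(u)\propto e^{-|u|}$. For $\nu<1/2$, the identity
\[
(1+\xi^2)^{-\beta/2}
=\frac{\sin(\pi\beta/2)}\pi\int_0^\infty\frac{y^{-\beta/2}}{1+y+\xi^2}\,dy
\]
exhibits $K$ as a mixture of exponentials. In both cases Theorem
\ref{thm:rough} gives the result.

Now let $\nu>1/2$, and use the notation of the proof of Theorem
\ref{thm:ratio}. Here $\epsilon$ tends to a positive limit, and $m\to1$ by
\eqref{eq:pred}. We show that, for a suitable $\omega\in\Omega$, the
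conditions in \eqref{eq:round} hold in all but $o(T)$ of the first $T$
rounds.

The Toeplitz determinant of $1+g$ of order $t$ equals
$\prod_{k\le t}(1+\sigma_k^2/v)$. The strong Szeg\H{o} theorem \cite{Bi}
therefore states that
\[
\sum_{t\ge1}\log\frac{v+\sigma_t^2}{v+\sigma^2}=\sum_{j\ge1}j\ell_j^2 .
\]
From $|f'(\xi)|\le Cf(\xi)/(1+|\xi|)$ and \eqref{eq:alias} we get
$|\ell'(\omega)|\le CT/(1+T|\omega|)$ on $[-\pi,\pi]$. Hence
$|j\ell_j|\le C\log T$ and $\sum_jj^2\ell_j^2\le CT$. Splitting the sum at
$j=T$ gives $\sum_{j\ge1}j\ell_j^2\le C\log^3T$. By Pythagoras' theorem,
$\sigma_t^2-\sigma^2=v\oint|W_t-W|^2(1+g)$. Since $\sigma_t^2\le K(0)$, we
conclude that
\begin{equation}\label{eq:szego}
v\sum_{t\ge1}\oint|W_t-W|^2\le\sum_{t\ge1}(\sigma_t^2-\sigma^2)\le C\log^3T .
\end{equation}
In particular $\sum_{t\le T}\sigma_t^2=o(T)$. As $|W|\le C$, inequality
\eqref{eq:Omega} shows that $\Omega$ has measure at least
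$cN\ge cT^{1/\beta-1}$. By \eqref{eq:szego}, some $\omega\in\Omega$ then
satisfies
\[
\sum_{t\ge1}|W_t(e^{i\omega})-W(e^{i\omega})|^2
\le CT^{1-1/\beta}\log^3T=o(T).
\]

To control $W_t(1)$, fix a Schwartz function $\chi$ such that
$\int\chi(\xi)e^{i\xi u}d\xi=1$ for $u\in[0,1]$. For $t\le T$, the
Cauchy--Schwarz inequality gives
\[
|1-W_t(1)|^2=\Big|\int\chi(\xi)\big(1-W_t(e^{i\xi/T})\big)d\xi\Big|^2
\le\int\frac{|\chi|^2}f\cdot\int\big|1-W_t(e^{i\xi/T})\big|^2f(\xi)\,d\xi .
\]
The last integral is $2\pi/v$ times the prior variance of a coordinate of
$\mu_t-\sum_jw_{t,j}\mu_{t-j}$, and this variance is at most $\sigma_t^2$.
Hence $|1-W_t(1)|\le C\sigma_t$.

Together these estimates give
$\sum_{t\le T}(\eta_t^2+\sigma_t^2)=o(T)$. So \eqref{eq:round} applies in
all but $o(T)$ rounds, and each remaining round contributes at least
$-\Delta$ to \eqref{eq:scalar}. Thus $\Reg(T)\ge cT$ for large $T$. The
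bound $\Reg(T)\le CT$ is trivial.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KV} A.~Kalai and S.~Vempala, ``Efficient algorithms for online
decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.
\bibitem{G} A.~Gopalan, ``Thompson sampling for online learning with linear
experts,'' arXiv preprint, November 2013.
\bibitem{P} M.~Pourahmadi, \emph{Foundations of Time Series Analysis and
Prediction Theory}. Wiley, 2001.
\bibitem{B} G.~Baxter, ``An asymptotic result for the finite predictor,''
\emph{Math. Scand.}, vol.~10, 1962.
\bibitem{LKM} Y.~Lewi, H.~Kaplan, and Y.~Mansour, ``Thompson sampling for
adversarial bit prediction,'' arXiv:1906.09059.
\bibitem{TN} A.~Terenin and J.~Negrea, ``Bayesian algorithms for
adversarial online learning: from finite to infinite action spaces,''
arXiv:2502.14790.
\bibitem{MR} S.~Min and D.~Russo, ``An information-theoretic analysis of
nonstationary bandit learning,'' arXiv:2302.04452.
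\bibitem{Za} A.~Zapechelnyuk, ``Better-reply dynamics with bounded
recall,'' \emph{Math. Oper. Res.}, vol.~33, 2008.
\bibitem{SV} J.~Schneider and K.~Vodrahalli, ``Online learning with bounded
recall,'' in \emph{ICML}, 2024.
\bibitem{AS} H.~Abdelraouf and J.~S. Shamma, ``Can a learner regret using a
no-regret algorithm? A control-theoretic study of performance dominance,''
arXiv:2603.03173.
\bibitem{Ka} Y.~Katznelson, \emph{An Introduction to Harmonic Analysis},
3rd ed., ch.~III. Cambridge University Press, 2004.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~51, 2005.
\bibitem{I} A.~Inoue, ``Asymptotics for the partial autocorrelation
function of a stationary process,'' \emph{J. Anal. Math.}, vol.~81, 2000.
\bibitem{ZF} G.~Zames and P.~L. Falb, ``Stability conditions for systems
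with monotone and slope-restricted nonlinearities,'' \emph{SIAM J.
Control}, vol.~6, 1968.
\bibitem{K} T.~Kaluza, ``\"Uber die Koeffizienten reziproker
Potenzreihen,'' \emph{Math. Z.}, vol.~28, 1928.
\bibitem{Bi} N.~H. Bingham, ``Szeg\H{o}'s theorem and its probabilistic
descendants,'' \emph{Probab. Surveys}, vol.~9, 2012.
\end{thebibliography}

\end{document}
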